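# A SHARP LEARNING RATE THRESHOLD FOR THE GRADIENT METHOD IN DOUBLE PARALLEL FEEDFORWARD NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The batch gradient method for a Double Parallel Feedforward Neural Network (DPFNN) is analyzed without assuming that the weights stay bounded. For learning rates $\eta(n+1)^{-\alpha}$ with $0\le\alpha<1$ and small $\eta$, a monotone convergence theorem covering all widths and training sets holds if and only if $\alpha\ge 1/2$. In particular, no constant learning rate is small enough. For every width there is an open set of targets on which the method, with any constant rate and from almost every initial value, fails to converge to a nearly optimal error. The best worst-case decay exponent of the gradient under these schedules is shown to be $1/4$, instead of the classical $1/2$. The same results hold for the common feedforward network.

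**Key Words.** Double parallel feedforward neural network, gradient method, learning rate, unbounded weights, edge of stability.

## 1. Introduction

A DPFNN is a feedforward network with additional direct links from the inputs to the output. Wang, Wu, Li and Li [13] proved that the gradient method with a small constant learning rate decreases its error monotonically and drives the gradient to zero. They assume that the hidden-to-output weights remain bounded. Their admissible learning rate depends on this bound, and the bound depends on the learning rate. The theorem therefore leaves open whether, for a given training set, any learning rate works. Later results also need conditions on the trajectory, such as the dissipativity condition of [14], or adapt the learning rate to the current weights, as Mu and Klabjan do [12].

Two relevant phenomena are known. First, the error may have no minimizer [10], and the weights may then diverge [4, 6, 7]. Second, a fixed step almost never converges to a stationary point whose curvature is too large for that step [2], and in experiments training tends to run at this "edge of stability" [3]. Martinelli et al. [11] studied channels of the error surface that lead to infinity and in which discrete methods stall. The stability theorems concern finite stationary points, each of which imposes no restriction once the step is small enough. They do not decide whether a small step always suffices, or how fast it must decrease if it does not.

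We answer both questions for the rates $\eta(n+1)^{-\alpha}$. For $\alpha\ge1/2$ no assumption on the trajectory is needed. This half is short and close in spirit to [12]. The main result is the converse. With $m$ hidden nodes, convergence to a nearly optimal error fails for every
$$\alpha<\frac{2m+1}{4m+3},$$
every $\eta$ and almost every initial value. Thus the decay $n^{-1/2}$, usually introduced to suppress sampling noise, is already necessary for deterministic batch training. As far as we know, the converse is new even for $\alpha=0$.

Section 2 describes the network and Section 3 states the results. The training sets are constructed in Section 4. Section 5 concludes, and the proofs are collected in the Appendix.

## 2. Double Parallel Feedforward Neural Networks

The network has $p$ input nodes, $m$ hidden nodes and one output node, with activation function $g$. Its weights are $\mathbf W=(\mathbf u,\mathbf V,\mathbf w)$, where $\mathbf u\in\mathbb R^p$, $\mathbf w\in\mathbb R^m$, and $\mathbf V$ has rows $\mathbf v_1,\dots,\mathbf v_m\in\mathbb R^p$. On a training set $\{\mathbf x^j,O^j\}_{j=1}^J$ the outputs are $g(z_j)$, where
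$$z_j=z_j(\mathbf W)=\sum_{i=1}^m w_i\,g(\mathbf v_i\cdot\mathbf x^j)+\mathbf u\cdot\mathbf x^j. \tag{1}$$
Deleting $\mathbf u$ gives the *common network*. The error function is
$$E(\mathbf W)=L(\mathbf z(\mathbf W)),\qquad L(\mathbf z)=\sum_j g_j(z_j),\qquad g_j(t)=\tfrac12(g(t)-O^j)^2, \tag{2}$$
and $E_*=\inf E$. With $r_j=g_j'(z_j)$, the components of the gradient $E_{\mathbf W}$ are
$$E_{\mathbf u}=\sum_j r_j\mathbf x^j,\qquad E_{\mathbf v_i}=\sum_j r_jw_ig'(\mathbf v_i\cdot\mathbf x^j)\mathbf x^j,\qquad E_{w_i}=\sum_j r_jg(\mathbf v_i\cdot\mathbf x^j). \tag{3}$$

The gradient method is
$$\mathbf W^{n+1}=\mathbf W^n-\eta_nE_{\mathbf W}(\mathbf W^n),\qquad \eta_n=\eta(n+1)^{-\alpha},\quad \eta>0,\quad 0\le\alpha<1. \tag{4}$$
All norms are Euclidean. Put $\gamma_n=\|E_{\mathbf W}(\mathbf W^n)\|$ and $T_n=\sum_{i<n}\eta_i$. We say that a run *converges regularly* if
$$E(\mathbf W^{n+1})\le E(\mathbf W^n)\ \text{ for all } n,\qquad \sum_n\eta_n\gamma_n^2<\infty. \tag{5}$$
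For $\alpha=0$ these are the conclusions (13) and (28) of [13], and they imply the weak convergence $\gamma_n\to0$.

## 3. Main Results

Of the three assumptions in [13], only the first is retained.

$(A1)$ The function $g$ is of class $C^2$, and $g,g',g''$ are bounded.

**Theorem 3.1.** *Assume (A1) and $1/2\le\alpha<1$. For every network, training set and $R>0$ there is $\eta^*>0$ such that, whenever $\eta\le\eta^*$ and $\|\mathbf w^0\|\le R$,*
$$E(\mathbf W^{n+1})\le E(\mathbf W^n)-\tfrac12\eta_n\gamma_n^2, \tag{6}$$
$$\frac1n\sum_{i<n}\gamma_i^2=o(n^{\alpha-1}). \tag{7}$$
*In particular, the run converges regularly. If $g$ is analytic, then either $\|\mathbf W^n\|\to\infty$ or $\mathbf W^n$ converges to a stationary point.*

The next theorem is the main one. Write $U_\delta=\{\mathbf W:E(\mathbf W)\le E_*+\delta\}$. This set has nonempty interior for every $\delta>0$.

**Theorem 3.2.** *Let $g=\tanh$, $p=1$, $m\ge1$ and $k=2m+1$. There are inputs $\mathbf x^1,\dots,\mathbf x^J$ and a nonempty open set $\mathcal O\subset\mathbb R^J$ of target vectors with the following property. For every target vector in $\mathcal O$ and every $\bar\eta>0$ there is $\delta>0$ such that (i) and (ii) hold for all $\eta\in(0,\bar\eta]$.*

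*(i) Let $0\le\alpha<k/(2k+1)$. For almost every $\mathbf W^0$, if $\mathbf W^n\in U_\delta$ for all large $n$, then*
$$\gamma_n>1\ \text{ for infinitely many } n, \tag{8}$$
$$\sum_n\eta_n\gamma_n^2=\infty. \tag{9}$$

*(ii) Let $k/(2k+1)\le\alpha<1$. Every regularly convergent run that starts in $U_\delta$ satisfies*
$$E(\mathbf W^n)\to E_*,\qquad\|\mathbf w^n\|\to\infty, \tag{10}$$
$$\gamma_n\ge c\,n^{-1/4-1/k}\quad\text{for some } c>0 \text{ and all } n\ge1. \tag{11}$$

*The same holds for the common network with $m\ge2$ and $k=2m-1$.*

Neither $\delta$ nor the level $1$ in (8) shrinks as $\eta\to0$. The failure in (i) is caused by the schedule: by Theorem 3.1 and (10), the choice $\alpha=1/2$ with small $\eta$ approaches the optimal error from every point of $U_\delta$. Placing the samples on a coordinate axis extends the theorem to every $p$.

The failure of constant rates also occurs for logistic networks with bias terms, the type used in the experiments of [13].

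**Theorem 3.3.** *Let $g(t)=1/(1+e^{-t})$ and $m=1$, with the seven inputs $(t,-1)$, $t=-2,-1,\dots,4$. There is a nonempty open set of target vectors such that, for each of them and each $\bar\eta>0$, some $\delta>0$ has the following property. Let $\alpha=0$ and $\eta\le\bar\eta$. For almost every $\mathbf W^0$, if $\mathbf W^n\in U_\delta$ for all large $n$, then*
$$\limsup_{n\to\infty}\gamma_n>0. \tag{12}$$

**Corollary 3.4.** *Let $g=\tanh$ and $0\le\alpha<1$. The statement*

> *for every width, every training set and almost every $\mathbf W^0$, the run converges regularly for all sufficiently small $\eta$*

*is true if and only if $\alpha\ge1/2$.*

For $\alpha=1/2$, (7) gives $\min_{i<n}\gamma_i=o(n^{-1/4})$. By (9) and (11) with $m$ large, no schedule (4) guarantees regular convergence with an exponent better than $1/4$.

## 4. Examples

Both families of training sets come from one construction. We are given a subspace $\mathcal P\subset\mathbb R^J$, a point $\mathbf z^\circ\in\mathcal P$ and a nonzero vector $\psi\perp\mathcal P$. Let $\mathbf O^\circ=(g(z_j^\circ))_j$.

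For these targets, $g_j''(z_j^\circ)=g'(z_j^\circ)^2>0$. Fix a closed box $B$ centered at $\mathbf z^\circ$ such that $g_j''(z_j)\ge c>0$ for all $\mathbf z\in B$ and all targets $\mathbf O$ near $\mathbf O^\circ$. By the implicit function theorem, for $\mathbf O$ near $\mathbf O^\circ$ there is a unique $\mathbf z^*\in\mathcal P\cap B$ with
$$\rho:=\nabla L(\mathbf z^*)\perp\mathcal P,$$
and it depends continuously on $\mathbf O$. Define
$$\mathcal O=\Big\{\mathbf O:\ \|\mathbf O-\mathbf O^\circ\|<\varepsilon_1,\ \ \rho\cdot\psi>\tfrac12\|\rho\|\,\|\psi\|\Big\}, \tag{13}$$
where the small number $\varepsilon_1$ is chosen in the Appendix.

The set $\mathcal O$ is open. It is nonempty, because the targets $O^j=g(z_j^\circ)-\lambda\psi_j/g'(z_j^\circ)$ with small $\lambda>0$ give $\mathbf z^*=\mathbf z^\circ$ and $\rho=\lambda\psi$. Strong convexity and $\rho\cdot\mathbf z^*=0$ yield
$$L(\mathbf z)\ge L(\mathbf z^*)+\rho\cdot\mathbf z+c\|\mathbf z-\mathbf z^*\|^2,\qquad \mathbf z\in B. \tag{14}$$

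**4.1. Example 1: An odd monomial.** This example proves Theorem 3.2. Let $d=m$ for the DPFNN and $d=m-1$ for the common network, so that $k=2d+1\ge3$. For the common network, all terms containing $u$ are to be omitted below.

Take $J=m+2^m(2m+2)$ and the scalar inputs $t_j=j/J$. Write $\tanh t=\sum_{l\ge0}\tau_lt^{2l+1}$, where $0<|\tau_l|\le1$, and put $\varphi_l=(\tau_lt_j^{2l+1})_j\in\mathbb R^J$. For $\mathbf v=(v_1,\dots,v_m)$ with $\|\mathbf v\|\le1$,
$$\mathbf z=\sum_{l\ge0}\mu_l\varphi_l,\qquad \mu_0=u+\sum_iw_iv_i,\qquad \mu_l=\sum_iw_iv_i^{2l+1}\quad(l\ge1). \tag{15}$$

We choose $\mathcal P=\operatorname{span}(\varphi_0,\dots,\varphi_d)$ and $\mathbf z^\circ=\varphi_d$. The vector $\psi$ is the component of $\varphi_{d+1}$ orthogonal to $\mathcal P$.

Sigmoids with small slopes and large output weights approximate polynomials, a classical fact used in [9]. The angle condition in (13) makes this limit strictly better than all finite weights.

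**4.2. Example 2: A logistic node with bias.** This example proves Theorem 3.3. Let $t_j=j-3$ for $1\le j\le7$. We take for $\mathcal P$ the value vectors of polynomials of degree at most three, and $z_j^\circ=(t_j/4)^3$. The vector $\psi$ is the component of $(-t_j^5)_j$ orthogonal to $\mathcal P$.

## 5. Conclusions

With a constant learning rate, the boundedness assumption of [13] cannot be removed, however small the rate is. It can be removed when the rate decays like $n^{-1/2}$, and no slower power law works for all widths. The resulting exponent $1/4$ for the gradient is optimal among regularly convergent power-law schedules.

Three points remain open. For a fixed width, the exponents between $(2m+1)/(4m+3)$ and $1/2$ are undecided. For logistic networks with bias we have treated only one hidden node and constant rates. Finally, (7) gives convergence of the gradient in mean square, and we have not proved that $\gamma_n\to0$ along the whole sequence.

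## Appendix

Three lemmas come first, followed by the proofs of the theorems. The letters $c,C$ denote positive constants that may change from line to line.

The first lemma is a cone argument of the kind used in hyperbolic dynamics. It replaces the stable manifold theorem used in [2, 8], since here there is no limit point at which to linearize.

**Lemma 5.1.** *Let $g$ be $\tanh$ or the logistic function, and let the inputs be nonzero and span $\mathbb R^p$. Let $B$ be a compact box on which all $g_j''(z_j)$ are positive, and let $\bar\eta>0$. There are $\varepsilon_0,K>0$ such that, for every schedule (4) with $\eta\le\bar\eta$, the initial values for which*
$$\|\mathbf V^n\|\le\varepsilon_0,\qquad\|\mathbf w^n\|\ge1/\varepsilon_0,\qquad\mathbf z(\mathbf W^n)\in B,\qquad\eta_n\|\mathbf w^n\|^2\ge K \tag{16}$$
*holds for all large $n$ form a null set.*

*Proof.* Fix $N$. Let $A_N$ be the closed set of values of $\mathbf W^N$ whose subsequent runs satisfy (16) for all $n\ge N$. Take two such runs, with values $\mathbf W$ and $\mathbf W+\mathbf D$ at a time $n\ge N$. Let $\Delta$ denote differences between them, and put
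$$R=\|\mathbf w\|,\qquad \mathbf a=R^{-1}\sum_iw_i\Delta\mathbf v_i.$$
We say that the pair is *in the cone* if $\|\mathbf a\|\ge\|\mathbf D\|/2$. In that case $\|\mathbf D\|\le2\|\Delta\mathbf V\|\le4\varepsilon_0$.

Since $1\le\varepsilon_0R$, the mean value theorem applied to (1) gives
$$\Delta z_j=g'(0)R\,\mathbf a\cdot\mathbf x^j+O(\varepsilon_0R\|\mathbf D\|).$$
Both vectors $\mathbf z$ lie in $B$, so $\Delta r_j=h_j\Delta z_j$ with $c\le h_j\le C$. The matrix $M=g'(0)^2\sum_jh_j\mathbf x^j(\mathbf x^j)^T$ satisfies $M\succeq cI$. By (3),
$$\Delta E_{\mathbf V}=R\,\mathbf w(M\mathbf a)^T+O(\varepsilon_0R^2\|\mathbf D\|),\qquad \Delta E_{\mathbf u},\ \Delta E_{\mathbf w}=O(R\|\mathbf D\|).$$
Hence the difference at time $n+1$ is
$$\mathbf D'=\mathbf S+O\big((\varepsilon_0+K^{-1})\,\eta_nR^2\|\mathbf D\|\big),\qquad \mathbf S=\big(0,\,-\eta_nR\,\mathbf w(M\mathbf a)^T,\,0\big).$$

In the cone, $\|\mathbf S\|\ge c\eta_nR^2\|\mathbf D\|$. For small $\varepsilon_0$ and large $K$ we therefore have
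$$\|\mathbf D'-\mathbf S\|\le\|\mathbf S\|/10,\qquad \|\mathbf D'\|\ge2\|\mathbf D\|.$$
Moreover, $\|\mathbf w^{n+1}-\mathbf w^n\|\le C\bar\eta$. For small $\varepsilon_0$, the cosine of the angle between these two vectors is thus at least $0.9$. The new vector $\mathbf a'$ then satisfies $\|\mathbf a'\|\ge0.8\|\mathbf S\|\ge\|\mathbf D'\|/2$.

So a pair in the cone stays in it, and its distance at least doubles at each step. This distance is bounded by $4\varepsilon_0$, so the two runs coincide.

Now fix $\mathbf u$ and $\mathbf w\ne0$, and a unit vector $\mathbf e\in\mathbb R^p$. Two points on a line with direction $\Delta\mathbf V=\mathbf w\mathbf e^T$ form a pair in the cone. Each such line therefore meets $A_N$ at most once, and $A_N$ is null by Fubini's theorem.

Each step of (4) is an analytic map. Its Jacobian determinant is not identically zero, because the Hessian of $E$ tends to zero when $\mathbf u\to\infty$ along a ray orthogonal to no input. For the common network, use a ray in $\mathbf w$ instead, with $\mathbf V$ fixed so that all $|z_j|\to\infty$; then $g_j'$ and $g_j''$ decay exponentially. Each step is thus a local diffeomorphism off a null set, so preimages of null sets are null. Pulling $A_N$ back to time $0$ and taking the union over $N$ proves the lemma. □

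**Lemma 5.2.** *In Example 1, if $\mathbf z(\mathbf W)\to\varphi_d$ along a sequence of weights, then $\mathbf v\to0$ and $(\mu_0,\dots,\mu_d)\to(0,\dots,0,1)$.*

*Proof.* It suffices to prove this along some subsequence of any given subsequence. Changing the signs of both $w_i$ and $v_i$, we may assume $v_i\ge0$. We may also assume that each $q_i=e^{-2v_i/J}$ has a limit in $[0,1]$. Group the nodes by this limit, and let $m_q$ be the number of nodes with limit $q$.

We use Newton's interpolation formula
$$\sum_{i=1}^r c_iF(y_i)=\sum_{l<r}b_l\,F[y_1,\dots,y_{l+1}],\qquad b_l=\sum_ic_i\prod_{h\le l}(y_i-y_h).$$
If all $y_i\to y$ and $F$ is smooth near $y$, the divided differences tend to $F^{(l)}(y)/l!$.

For a group with $q<1$, apply the formula with $y_i=q_i$, $c_i=w_i$ and
$$F(q)=\Big(\frac{1-q^j}{1+q^j}\Big)_{j\le J}.$$
For the group with $q=1$, apply it with $y_i=v_i^2$ as follows.

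- For the DPFNN, use the function $\sum_l\varphi_{l+1}y^l$ and $c_i=w_iv_i^3$. The linear terms and $u$ give one further multiple of $\varphi_0$.
- For the common network, use the function $\sum_l\varphi_ly^l$ and $c_i=w_iv_i$.

In this way $\mathbf z$ becomes a linear combination of vectors that converge to
$$\varphi_0,\dots,\varphi_{d-m+m_1}\qquad\text{and}\qquad F^{(l)}(q)/l!\quad(q<1,\ l<m_q).$$

We claim that $\varphi_0,\dots,\varphi_d$ together with these vectors $F^{(l)}(q)$ are linearly independent. Consider a linear relation among them. For $j\ge m$ and $l<m$, the $j$-th entry of $F^{(l)}(0)$ does not depend on $j$. The relation therefore gives a function
$$H(\zeta)=P(\zeta)+\sum_{0<q<1}\ \sum_{l<m_q}\beta_{q,l}\,\partial_q^l\,\frac{1-q^\zeta}{1+q^\zeta}$$
that vanishes at $\zeta=m,\dots,J$. Here $P$ is a polynomial of degree at most $2m+1$, whose odd part carries the coefficients of the $\varphi_l$.

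Multiplying $H$ by $\prod_{0<q<1}(1+q^\zeta)^{m_q}$ gives a sum of at most $2^m$ real exponentials with polynomial coefficients of degree at most $2m+1$. By Rolle's theorem, such a sum has fewer than $2^m(2m+2)$ real zeros unless it vanishes identically. Hence $H\equiv0$ as a meromorphic function.

The term with indices $(q,l)$ has a pole of exact order $l+1$ at $\zeta=\pi\sqrt{-1}/|\log q|$, and no pole of smaller modulus. If some $\beta_{q,l}\ne0$, take the smallest such $q$ and then the largest $l$. This pole cannot cancel, a contradiction. So all $\beta_{q,l}$ vanish, and then $P=0$.

What remains is a relation among the $F^{(l)}(0)$ with $l<m$. We have $F(0)=(1,\dots,1)$. For $l\ge1$, the $j$-th entry of $F^{(l)}(0)$ is nonzero for $j=l$ and zero for $j>l$. These vectors are independent, and the claim follows.

By the claim, the coefficients in the representation of $\mathbf z$ converge, and the limit can be $\varphi_d$ only if $m_1=m$. Thus $\mathbf v\to0$, and the coefficients tend to $(0,\dots,0,1)$. They are obtained from $(\mu_0,\dots,\mu_d)$ by a triangular matrix that tends to the identity. □

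**Lemma 5.3.** *In Example 1, let $\varepsilon_1$ be small enough and let $\mathbf O\in\mathcal O$. Put*
$$\sigma=\|\mathbf v\|^2,\qquad \mathbf X=\big((k-1)u,\,-\mathbf v,\,k\mathbf w\big).$$
*There are $\delta_0,c,C>0$ such that on $U_{\delta_0}$ we have $\mathbf z\in B$, $\sigma\le1/4$, $\|\mathbf w\|\ge1$, and*
$$c\|\mathbf w\|^{-2/k}\le\sigma\le C(E-E_*),\qquad |u|\le C\|\mathbf w\|, \tag{17}$$
$$-\mathbf X\cdot E_{\mathbf W}\ge c\sigma-C\sigma^{3/2}\|E_{\mathbf W}\|, \tag{18}$$
$$E-E_*\le C\|\mathbf w\|\,\|E_{\mathbf W}\|. \tag{19}$$

*Proof. Step 1: the higher moments.* Let $s_i$ be the $i$-th elementary symmetric function of $v_1^2,\dots,v_m^2$. Then $s_1=\sigma$ and $0\le s_i\le\sigma^i$. For $l>d$,
$$\mu_l=\sum_{i=1}^m(-1)^{i-1}s_i\,\mu_{l-i}.$$
If $\sigma\le1/4$ and $|\mu_l|\le\Lambda$ for $l\le d$, induction gives
$$|\mu_{d+r}|\le\Lambda(2\sigma)^r\quad(r\ge0),\qquad \mu_{d+1}=\sigma\mu_d+O(\Lambda\sigma^2). \tag{20}$$

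*Step 2: the sublevel set.* Let $\theta\le1/4$ be small, independently of $\mathbf O$. By Lemma 5.2 there is $\varepsilon_2>0$ such that $\|\mathbf O-\mathbf O^\circ\|<\varepsilon_2$ and $E(\mathbf W)\le\varepsilon_2$ imply
$$\mathbf z\in B,\qquad\sigma\le\theta,\qquad|\mu_d-1|\le\theta,\qquad|\mu_l|\le\theta\quad(l<d).$$
Choose $\varepsilon_1\le\varepsilon_2$ so small that $L(\mathbf z^*)<\varepsilon_2$ for all $\mathbf O\in\mathcal O$.

For $\mathbf O\in\mathcal O$ and $E(\mathbf W)\le\varepsilon_2$, formulas (13), (15) and (20) give
$$\rho\cdot\mathbf z=\sigma\mu_d\,\rho\cdot\psi+O(\|\rho\|\sigma^2)\ge c\|\rho\|\sigma,$$
provided $\theta$ is small. From now on $\mathbf O$ is fixed, and constants may depend on it. By (14),
$$E(\mathbf W)-L(\mathbf z^*)\ge c\big(\sigma+\|\mathbf z-\mathbf z^*\|^2\big). \tag{21}$$
Hence $E_*\ge L(\mathbf z^*)$.

Conversely, take $v_i=i\varepsilon$ and solve a Vandermonde system for the other weights so that $\sum_{l\le d}\mu_l\varphi_l=\mathbf z^*$. By (20), $\mathbf z\to\mathbf z^*$ as $\varepsilon\to0$. Thus $E_*=L(\mathbf z^*)$.

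Let $\delta_0\le\varepsilon_2-E_*$. On $U_{\delta_0}$ we have
$$\tfrac12\le\mu_d\le\|\mathbf w\|\sigma^{k/2},\qquad |u|\le|\mu_0|+\|\mathbf w\|\sigma^{1/2}.$$
Together with (21), this proves $\|\mathbf w\|\ge1$ and (17).

*Step 3: a direction of decrease.* Let
$$\mathbf Y=\mathbf X+(0,\xi,0),\qquad \xi_i=\sum_{r=0}^{d-1}\lambda_rv_i^{2r+3}.$$
Differentiating (15) in the direction $\mathbf Y$ gives
$$\partial_{\mathbf Y}\mu_l=2(d-l)\mu_l+(2l+1)\sum_{r=0}^{d-1}\lambda_r\mu_{l+r+1}\qquad(l\ge0).$$
The matrix $(\mu_{l+r+1})_{0\le l,r<d}$ is within $O(\theta)$ of the antidiagonal permutation matrix, so it has a bounded inverse. We can therefore choose bounded $\lambda_r$ such that $\partial_{\mathbf Y}\mu_l=0$ for all $l<d$. Then $\|\xi\|\le C\sigma^{3/2}$, and by (20),
$$\partial_{\mathbf Y}\mathbf z=O(\sigma)\,\varphi_d-2\sigma\mu_d\,\varphi_{d+1}+O(\sigma^2).$$
We have $\nabla L(\mathbf z)=\rho+O(\|\mathbf z-\mathbf z^*\|)$ and $\rho\cdot\varphi_d=0$. Using (21) and decreasing $\delta_0$, we obtain
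$$\mathbf Y\cdot E_{\mathbf W}=-2\sigma\mu_d\,\rho\cdot\psi+O\big(\sigma^2+\sigma\|\mathbf z-\mathbf z^*\|\big)\le-c\sigma.$$
This proves (18). Since $\|\mathbf Y\|\le C\|\mathbf w\|$, it also gives $\sigma\le C\|\mathbf w\|\,\|E_{\mathbf W}\|$.

*Step 4: the gradient inequality.* Put $e_l=\nabla L(\mathbf z)\cdot\varphi_l$. For $0\le r<m$, consider the direction
$$\dot w_i=w_iv_i^{2r},\qquad \dot{\mathbf v}=0,\qquad \dot u=-\sum_iw_iv_i^{2r+1}.$$
Its norm is at most $2\|\mathbf w\|$. It changes $\mu_l$ at the rate $\mu_{l+r}$ for $l>d-m$, and for the DPFNN it leaves $\mu_0$ fixed. By (20) and Step 3,
$$\Big|\sum_{l=d-m+1}^{d}\mu_{l+r}e_l\Big|\le2\|\mathbf w\|\,\|E_{\mathbf W}\|+C\sigma\le C\|\mathbf w\|\,\|E_{\mathbf W}\|.$$
The $m\times m$ matrix on the left is again close to the antidiagonal permutation matrix. For the DPFNN we also have $e_0=E_u$. Hence $|e_l|\le C\|\mathbf w\|\,\|E_{\mathbf W}\|$ for all $l\le d$. By convexity,
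$$E-E_*\le\nabla L(\mathbf z)\cdot(\mathbf z-\mathbf z^*)\le C\Big(\sum_{l\le d}|e_l|+\sigma\Big),$$
and (19) follows. □

**Proof to Theorem 3.1.** By (A1), there is a constant $C_0$ with
$$E\le C_0,\qquad\|E_{\mathbf w}\|\le C_0,\qquad\|\nabla^2E\|\le C_0(1+\|\mathbf w\|^2).$$
Suppose (6) holds at all steps before $n$. Then $\sum_{i<n}\eta_i\gamma_i^2\le2C_0$. By the Cauchy–Schwarz inequality, on the segment from $\mathbf W^n$ to $\mathbf W^{n+1}$,
$$\|\mathbf w\|\le R+C_0\eta+(2C_0T_n)^{1/2}.$$
Since $\alpha\ge1/2$, we have $\eta_nT_n\le2\eta^2$. On that segment, therefore,
$$\eta_n\|\nabla^2E\|\le C_0\eta\big(1+2(R+C_0\eta)^2\big)+8C_0^2\eta^2.$$
Choose $\eta^*$ so that the right side is at most $1$ for $\eta\le\eta^*$. Taylor's formula then gives (6) at step $n$. Summation gives (5), and Kronecker's lemma gives (7).

For the last assertion we use [1, Theorem 3.2]. It concerns an analytic function $E$ and a sequence such that, for some $c>0$,
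$$E(\mathbf W^n)-E(\mathbf W^{n+1})\ge c\,\gamma_n\|\mathbf W^{n+1}-\mathbf W^n\|,$$
and such that $E(\mathbf W^{n+1})=E(\mathbf W^n)$ implies $\mathbf W^{n+1}=\mathbf W^n$. Such a sequence either converges or tends to infinity in norm. Both hypotheses follow from (6). A finite limit is stationary by (7). □

**Proof to (8).** Define
$$Q(\mathbf W)=\tfrac12\big((k-1)u^2-\|\mathbf v\|^2+k\|\mathbf w\|^2\big),$$
so that $\nabla Q=\mathbf X$. This is an analogue of the quantities conserved by gradient flow in homogeneous networks [5]. Here it drifts upward.

By Lemma 5.3, $\|\mathbf w\|^2\le Q\le C_1\|\mathbf w\|^2$ on $U_{\delta_0}$. By (17), $\sigma\to0$ and $Q\to\infty$ uniformly on $U_\delta$ as $\delta\to0$. Take $\delta\le\delta_0$ so small that the first three conditions of (16) hold on $U_\delta$. The further reductions of $\delta$ below do not depend on $\eta$ or $\alpha$.

Let $\mathbf W^n\in U_\delta$ for $n\ge N$. Put $Q_n=Q(\mathbf W^n)$, $P_n=\eta_nQ_n$ and $K_1=C_1K$. By Lemma 5.1, it suffices to show that the failure of (8) implies $P_n\ge K_1$ for all large $n$.

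The form $Q$ is quadratic and $Q(\mathbf D)\ge-\|\mathbf D\|^2/2$. So (18) gives
$$Q_{n+1}\ge Q_n+\eta_n\big(c\sigma_n-C\sigma_n^{3/2}\gamma_n-\tfrac12\eta_n\gamma_n^2\big). \tag{22}$$
Suppose that $\gamma_n\le1$ for all large $n$. For small $\delta$, (17) and (22) yield
$$Q_{n+1}\ge Q_n+\eta_n\big(2c_1Q_n^{-1/k}-\tfrac12\eta_n\big),$$
with $c_1>0$ independent of $\delta$. Reduce $\delta$ so that $Q^{1-1/k}\ge K_1/c_1$ and $Q\ge2\bar\eta^2$ on $U_\delta$. Note that $\eta_{n+1}/\eta_n\ge1-1/n$. There are two cases for large $n$.

If $P_n\le2K_1$, then $\eta_n/2\le K_1/Q_n\le c_1Q_n^{-1/k}$. Hence
$$Q_{n+1}/Q_n\ge1+c_1\eta_nQ_n^{-1-1/k}\ge1+c\,\eta_n^{2+1/k}.$$
The hypothesis on $\alpha$ says that $\alpha(2+1/k)<1$. So $P_{n+1}\ge(1+1/n)P_n$ once $n$ is large.

If $P_n>2K_1$, then $Q_{n+1}\ge Q_n-\bar\eta^2/2\ge\frac34Q_n$. So $P_{n+1}\ge K_1$ for $n\ge3$.

Since $\prod(1+1/n)=\infty$, the sequence $P_n$ exceeds $2K_1$ at arbitrarily large times. The two cases show that it then never falls below $K_1$. □

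**Proof to (9).** Suppose instead that $\sum\eta_n\gamma_n^2<\infty$. Young's inequality in (22), together with (17), gives
$$Q_{n+1}\ge Q_n+c\,\eta_nQ_n^{-1/k}-C_2\eta_n\gamma_n^2.$$
The sequence $\widetilde Q_n=Q_n+C_2\sum_{N\le i<n}\eta_i\gamma_i^2$ is therefore increasing, and
$$\widetilde Q_n\ge c\,(T_n-T_N)\,\widetilde Q_n^{-1/k}.$$
Since $\widetilde Q_n-Q_n$ is bounded, $Q_n\ge cT_n^{k/(k+1)}$ for large $n$. Hence
$$P_n\ge c\,n^{(1-\alpha)k/(k+1)-\alpha}\to\infty,$$
and Lemma 5.1 applies again. □

**Proof to (10) and (11).** By (5), the run stays in $U_\delta$. The Cauchy–Schwarz inequality gives $\|\mathbf w^n\|\le CT_n^{1/2}$ for $n\ge1$. Since $\sum\eta_n/T_n=\infty$, (5) also gives $\liminf T_n\gamma_n^2=0$. Now (19) and monotonicity imply $E(\mathbf W^n)\to E_*$, and (17) implies $\|\mathbf w^n\|\to\infty$.

By (17) and (19),
$$\gamma_n\ge c\|\mathbf w^n\|^{-1-2/k}\ge c\,n^{-(1-\alpha)(k+2)/(2k)}.$$
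For $\alpha\ge k/(2k+1)$,
$$\frac{(1-\alpha)(k+2)}{2k}\le\frac{(k+1)(k+2)}{2k(2k+1)}\le\frac14+\frac1k.\qquad\square$$

**Proof to (12).** Write the hidden weight vector as $(2a,-2b)$. As a function of the input $t$,
$$z(t)=\tfrac w2\tanh(at+b)+\text{an affine function},$$
and the affine function is freely determined by $\mathbf u$. With $y=at+b$, the second difference is
$$D(t)=z(t+1)-2z(t)+z(t-1)=-\frac{w\sinh^2a\,\tanh y}{\cosh^2y+\sinh^2a}.$$

Suppose that $\mathbf z\to\mathbf z^\circ$ along a sequence of weights. Then $D(t)\to6t/64$ for $t=-1,\dots,3$. The sign change between $-1$ and $1$ forces $|b|<|a|$. To show that $a\to0$, assume by symmetry that $a>0$ and pass to a subsequence.

- If $a\to\infty$, then $D(3)/D(2)\to0$, whereas the limit must be $3/2$.
- If $a\to a^*\in(0,\infty)$, then $D(0)/D(2)\to0$ forces $b\to0$. The limit of $D(2)/D(1)$ is then less than $\tanh(2a^*)/\tanh a^*<2$, whereas it must be $2$.

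So $a\to0$. Put $\beta=b/a$, $A=-wa^3/6$ and $s=a^2$. The Taylor series of $\tanh$ gives
$$z(t)=\ell(t)+A(t+\beta)^3+s\,\Gamma(t;s,A,\beta),\qquad \Gamma(t;0,A,\beta)=-\tfrac25A(t+\beta)^5,$$
where $\ell$ is affine and $\Gamma$ is analytic. Taking second differences again shows that $A\to1/64$ and $\beta\to0$.

Consequently, if $\|\mathbf O-\mathbf O^\circ\|$ and $E(\mathbf W)$ are below a small $\varepsilon_2$, then $\mathbf z\in B$ and $(s,A,\beta)$ is close to $(0,1/64,0)$. Choose $\varepsilon_1\le\varepsilon_2$ so that $L(\mathbf z^*)<\varepsilon_2$ on $\mathcal O$. Regard $\Gamma$ as the vector of its values at the samples. By (13), $\rho\cdot\Gamma\ge c\|\rho\|$. For fixed $\mathbf O\in\mathcal O$ and $E(\mathbf W)\le\varepsilon_2$, (14) then gives
$$E(\mathbf W)-L(\mathbf z^*)\ge c\big(s+\|\mathbf z-\mathbf z^*\|^2\big).$$
The cubic $\mathbf z^*$ has the form $\ell+A(t+\beta)^3$. Letting $a\to0$ with these parameters fixed shows that $E_*=L(\mathbf z^*)$. Since $|w|=6|A|/|a|^3$, the first three conditions of (16) hold on $U_\delta$ for small $\delta$.

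Where $a\ne0$, the variables $(a,A,\beta,\ell)$ are smooth coordinates on the weight space. In these coordinates,
$$\partial_aE=2a\big(\rho\cdot\Gamma+O(s+\|\mathbf z-\mathbf z^*\|)\big),$$
which is nonzero on $U_\delta$ for small $\delta$. So the closed set $U_\delta$ contains no stationary point.

Suppose now that $\mathbf W^n\in U_\delta$ for all large $n$ and $\gamma_n\to0$. Along a subsequence with $w^n$ bounded, $\mathbf u^n$ would be bounded too, because $\mathbf z\in B$ and the inputs span $\mathbb R^2$. Such a subsequence would accumulate at a stationary point in $U_\delta$. Hence $|w^n|\to\infty$, and (16) holds for all large $n$. By Lemma 5.1, this happens only for a null set of initial values. □

**Proof to Corollary 3.4.** For $\alpha\ge1/2$, apply Theorem 3.1. For $\alpha<1/2$, choose $m$ with $k/(2k+1)>\alpha$ and take $\bar\eta=1$ in Theorem 3.2. A regularly convergent run that starts in $U_\delta$ stays there. By (9), for each $\eta\in\{1,\frac12,\frac13,\dots\}$ the initial values of such runs form a null set. So for almost every $\mathbf W^0\in U_\delta$, regular convergence fails for all these $\eta$. Since $U_\delta$ has positive measure, the statement is false. □
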